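# Learning Bayesian Nash Equilibrium in Correlated First-Price Auctions: Stable with Two Bidders, Unstable with Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based learning is a standard tool for finding Bayesian Nash Equilibrium (BNE) in auctions, and in experiments it converges far beyond the symmetric settings that theory covers. We show that it can fail in the single-item first-price auction. For every $n\ge3$ we construct a smooth, positive, affiliated prior whose only regular BNE is linearly unstable under the utility gradient, the best response gradient and the approximate best response gradient. For the utility gradient we also prove nonlinear instability. For the two best response methods, arbitrarily weak affiliation suffices. These results come from a stability criterion for arbitrary correlated priors, based on an explicit *interference index*. Below one, the equilibrium is linearly stable under all type-dependent learning rates. Above one, some rates destabilize it, given a nondegeneracy condition that always holds for three bidders. The index vanishes in every two-bidder auction, so three is the smallest number of bidders for which linear instability occurs.

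## 1. Introduction

First-price auctions allocate advertising slots, procurement contracts and mineral rights. Their bidders usually differ from one another, and their values are positively dependent, or *affiliated* (Milgrom & Weber, 1982). Such auctions have no closed-form BNE in general, so the equilibrium is often learned by letting every bidder follow a gradient (Bichler et al., 2021; Kohring et al., 2023).

Huang et al. (2025) showed that the choice of gradient matters. For linear strategies and independent uniform values, the utility gradient needs order $n^2$ steps, while their best response (BR) gradient and its second-order approximation converge at a rate independent of $n$. Their algorithms are defined for any joint prior, and they leave general settings open.

Behind the question of speed lies a more basic one. Is the equilibrium of a first-price auction always locally stable under these methods? If it is not, what property of the prior decides the matter?

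We answer both questions for unrestricted strategies and exact gradients. The failures we find therefore do not come from a bid grid, a small model or sampling noise. Our results are as follows.

- We give a criterion, sharp except at its threshold, for linear stability under all type-dependent learning rates (Theorem 3.2). It holds for two bidders with any correlation and any asymmetry.
- For every $n\ge3$, we show that the BR gradient and the approximate BR gradient can be linearly unstable, with arbitrarily fast growth, under arbitrarily weak affiliation (Theorem 4.1).
- For every $n\ge3$, we construct one affiliated auction in which all three methods are linearly unstable, together with an exact utility gradient trajectory that leaves the equilibrium (Theorem 4.2).

## 2. Preliminaries

### 2.1. Auction Game

There are $n\ge2$ risk-neutral bidders. Their private values have a positive $C^1$ density $f$ on $[0,1]^n$. The values are affiliated if $\log f$ is supermodular. Against strictly increasing strategies $\beta_{-i}$, the *ex-interim* utility of bid $b$ is

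$$\bar u_i(v_i,b,\beta_{-i})=(v_i-b)\Pr[\beta_j(v_j)<b\ \text{ for all }j\ne i\mid v_i].$$

### 2.2. Bayesian Nash Equilibrium

Let $\mathrm{br}_i(v_i,\beta_{-i})$ be a maximizing bid. A BNE is a profile $\beta^*$ in which every type makes such a bid. We call it **regular** if:

1. each $\beta_i^*$ is $C^2$ on $[0,1]$ with positive derivative;
2. $\beta_i^*(0)=0$, and all bidders have the same maximal bid $\bar b$;
3. every positive type has a unique best response, at which $\partial_b^2\bar u_i<0$.

Derivatives at $\bar b$ are taken from the left.

### 2.3. Gradient-Based Learning

With unrestricted strategies and small steps, the three methods studied by Huang et al. (2025) become the following flows near equilibrium:

$$\begin{aligned}
\partial_t\beta_i&=\partial_b\bar u_i &&\text{(Utility Gradient)},\\
\partial_t\beta_i&=\mathrm{br}_i-\beta_i &&\text{(BR Gradient)},\\
\partial_t\beta_i&=-\partial_b\bar u_i/\partial_b^2\bar u_i &&\text{(Approx BR Gradient)}.
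\end{aligned}$$

We also consider $\partial_t\beta_i(v)=\alpha_i(v)\,\partial_b\bar u_i$ for arbitrary **learning rates** $\alpha_i$ that are positive and continuous on $(0,1]$.

Fix a regular BNE and label each type by its equilibrium bid. A perturbation changes the bid of type $b$ of bidder $i$ by $h_i(b)$. It is **admissible** if

$$h\in C^1([0,\bar b],\mathbb C^n),\qquad h(0)=0,\qquad h_1(\bar b)=\dots=h_n(\bar b).$$

These conditions preserve the common bid range. A **mode** with eigenvalue $\lambda$ is a nonzero admissible $h$ such that $e^{\lambda t}h$ solves the linearized flow. It is **growing** if $\operatorname{Re}\lambda>0$. A discrete step of size $a>0$ multiplies a growing mode by $1+a\lambda$, which has modulus above one, so reducing the step size does not remove it.

## 3. Stability Criterion

### 3.1. Linearized Dynamics

Let $G$ be the joint distribution function of the equilibrium bids. Subscripts on $G$ denote partial derivatives, evaluated at $(b,\dots,b)$. Let $g_i$ be the marginal bid densities, let $\phi_i=(\beta_i^*)^{-1}$, and put $p_i=1/(\phi_i(b)-b)$. Define matrices $S,A,X$ with zero diagonal by

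$$S_{ij}=G_{ij},\qquad A_{ij}=p_iG_{ij}-\sum_{l\ne i}G_{ijl},\qquad X_{ij}=(p_i+p_j)G_{ij}-\sum_{l\ne i,j}G_{ijl}.$$

Thus $S_{ij}(b)$ is the density of a tie between $i$ and $j$ for the highest bid. Let $K$ be the positive diagonal matrix with $K_{ii}=-p_ig_i\,\partial_b^2\bar u_i$.

**Lemma 3.1.** *The flow with learning rates $\alpha_i$ has the linearization*

$$D\,\partial_th=-\mathcal Lh,\qquad \mathcal Lh=Sh'+(K-A)h,\qquad D=\operatorname{diag}(p_ig_i/\alpha_i).$$

*Both best response methods have this linearization with $D=K$. Moreover,*

$$\operatorname{Re}\,h^*\mathcal Lh=\tfrac12(h^*Sh)'+h^*\big(K-\tfrac12X\big)h. \tag{1}$$

Errors therefore travel along the bid axis like waves, with flux $h^*Sh$. The concavity $K$ of the bidders' own utilities damps them, and the interaction $X$ may amplify them.

### 3.2. The Interference Index

Any part of $X$ proportional to $S$ can be removed by reweighting the bid axis. What remains is measured by the **interference index**

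$$\Lambda=\sup_{0<b\le\bar b}\ \max\left\{\frac{x^{\mathsf T}X(b)x}{2\,x^{\mathsf T}K(b)x}\ :\ x\in\mathbb R^n\setminus\{0\},\ x^{\mathsf T}S(b)x=0\right\}.$$

Coordinate vectors show that $\Lambda\ge0$.

**Theorem 3.2** (Stability Criterion). *Consider any regular BNE.*

1. *Let $\Lambda<1$. For every choice of learning rates, all modes have $\operatorname{Re}\lambda<0$. Further, for each $\gamma<1-\Lambda$ there is a positive weight $W$ such that admissible solutions of the linearized best response methods satisfy*
$$\|h(t)\|\le e^{-\gamma t}\|h(0)\|,\qquad \|h\|^2=\int_0^{\bar b}W\,h^*Kh\,db.$$
2. *Let $\Lambda>1$, and let $S(b)$ be invertible on $(0,\bar b]$, as it always is for $n\le3$. Then some learning rates have a growing mode.*

Admissible solutions are understood to be continuous in time in the $C^1$ norm.

**Corollary 3.3.** *Every regular BNE of a two-bidder auction has $\Lambda=0$. The same holds for any $n$ if values are independent, or if the prior and the equilibrium are symmetric. In these cases the linearized best response methods contract at every rate $\gamma<1$.*

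So instability requires three bidders, correlation and asymmetry together.

## 4. Instability of Existing Learning Algorithms

Theorem 3.2 allows the learning rates to be chosen adversarially. We now show that the rates of the existing methods fail as well. In both theorems below, bidders $2,\dots,n$ are exchangeable and use a common strategy along the unstable direction. Sharing a strategy among identical bidders is therefore no remedy.

### 4.1. BR Gradient

**Theorem 4.1** (Instability under Weak Affiliation). *Let $n\ge3$, $\epsilon>0$ and $T>0$. There is a smooth, positive, affiliated density on $[0,1]^n$ such that:*

1. *its ratio to the product of its marginals lies in $[1-\epsilon,1+\epsilon]$;*
2. *it has exactly one regular BNE;*
3. *at this BNE, the BR gradient and the approximate BR gradient have a mode with $\operatorname{Re}\lambda\ge T$.*

The prior is a mixture of two product distributions: with small probability, a common shock lowers the values of bidders $2,\dots,n$.

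### 4.2. Utility Gradient

**Theorem 4.2** (Instability of All Three Methods). *For every $n\ge3$ there is a smooth, positive, affiliated density on $[0,1]^n$ with exactly one regular BNE $\beta^*$, such that:*

1. *each of the three methods has a growing mode at $\beta^*$;*
2. *the nonlinear utility gradient flow has a nonconstant solution $(\beta^t)_{t\le0}$ in strictly increasing strategies, whose bids and slopes converge uniformly to those of $\beta^*$ as $t\to-\infty$.*

Hence trajectories that start arbitrarily close to $\beta^*$ reach one fixed profile different from $\beta^*$.

### 4.3. Source of the Instability

In our examples, bidder 1 is independent of the others. The affiliation among the others enters the first-order conditions through one function $k$ of their type, and it contributes $k'/2$ to the damping. If affiliation weakens as values rise, then $k'<0$ and errors are amplified. On a range of types whose values are close together, this outweighs the concavity of the utilities.

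An amplified error would normally leave that range and die out. We arrange for the adjacent types to respond very little, so that they reflect the error back into the range, where it is amplified again.

## 5. Conclusion

Gradient learning in first-price auctions is linearly stable for two bidders, for independent values and for symmetric bidders because of one cancellation: $X$ is proportional to $S$. Affiliation alone does not provide it. With three asymmetric bidders the equilibrium can repel the standard learning methods, and for the best response methods no positive amount of affiliation is uniformly safe. Their convergence guarantees cannot be extended to all affiliated priors.

## A. Related Work

**Learning BNE in Auction Games:** Huang et al. (2025) is our starting point. Bichler et al. (2023) showed that monotonicity and the Minty condition fail in the first-price auction, which rules out standard convergence proofs but does not imply instability. Bichler et al. (2026) prove global convergence of symmetric gradient play, a stronger conclusion than ours in their setting. Bürgermeister et al. (2026) study gradient dynamics on increasingly fine grids. For correlated values, Heymann & Mertikopoulos (2026) study fictitious play experimentally.

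**Instability and Complexity:** Louge & Riedel (2010) show that payoff-monotone population dynamics need not return to the first-price equilibrium from arbitrary initial populations. Jordan (1993) gives a three-player game with an unstable mixed equilibrium, and Ellison & Fudenberg (2000) study stability after purification. Our clusters of similar values resemble purification, but by Corollary 3.3 they cause no linear instability without correlation. Filos-Ratsikas et al. (2025) and Chen et al. (2026) prove hardness results for correlated priors, with discrete bids and a growing number of bidders.

**Techniques:** The weighted energy estimate follows ideas of Friedrichs (1958) and Rosen (1965). Stability under all learning rates is an analogue of D-stability (Arrow & McManus, 1958). Recovering values from prescribed bids is standard in auction econometrics (Campo et al., 2003). Fibich & Gavish (2012) describe the saddle at the zero bid. The series in Section C.6 is Lyapunov's first method, as developed by Cabré et al. (2003).

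## B. Limitations and Future Directions

**Theoretical Limitations:** Only Theorem 4.2(2) concerns nonlinear dynamics, and it does not describe where trajectories go after leaving the equilibrium. The case $\Lambda=1$ is undecided. Uniqueness is proved among regular equilibria. Our examples have sharply peaked marginals, and the utility gradient example uses strong affiliation. We do not know whether weak affiliation can destabilize the utility gradient.

**Methodological Constraints:** We use exact gradients and unrestricted strategies. A neural network couples the updates of different types and may change the eigenvalues.

## C. Proofs

### C.1. Linearization

*Proof of Lemma 3.1.* Let type $x$ of bidder $j$ bid $x+\varepsilon h_j(x)$, with $h$ real, and let $\zeta_j$ be the inverse map. Type $x$ of bidder $i$ has $g_i(x)\bar u_i=(\phi_i(x)-b)\,G_i(x,\zeta_{-i}(b))$, so

$$g_i\,\partial_b\bar u_i=(\phi_i-b)\sum_{j\ne i}G_{ij}(x,\zeta_{-i}(b))\,\zeta_j'(b)-G_i(x,\zeta_{-i}(b)).$$

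At equilibrium this gives $\sum_jS_{ij}=p_iG_i$. At $b=x+\varepsilon h_i(x)$ we have $\zeta_j=x+\varepsilon(h_i-h_j)+o(\varepsilon)$ and $\zeta_j'=1-\varepsilon h_j'+o(\varepsilon)$. The first variation of $-p_ig_i\,\partial_b\bar u_i$ is therefore

$$(Sh')_i+p_ih_i\sum_jS_{ij}+\sum_jA_{ij}(h_i-h_j).$$

Taking $h_{-i}=0$ shows that $K_{ii}=\sum_j(p_iS_{ij}+A_{ij})$. So the variation is $(\mathcal Lh)_i$.

Since $\partial_b\bar u_i=0$ at equilibrium, the Newton step has first variation $-(\mathcal Lh)_i/K_{ii}$. So does $\mathrm{br}_i-\beta_i$ at interior types, by uniqueness of the best response and the implicit function theorem. Finally, $S_{ij}'=\sum_lG_{ijl}$, so $A+A^{\mathsf T}+S'=X$. This gives (1). ∎

We also need the behavior as $b\to0$. The bid density is positive and $C^1$, with some value $g_0$ at the origin. With $S_0=\mathbf 1\mathbf 1^{\mathsf T}-I$, the formulas above give

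$$\begin{gathered}
p_i=\frac{n-1}b+O(1),\qquad S=g_0b^{n-2}(S_0+O(b)),\qquad A=g_0b^{n-3}(S_0+O(b)),\\
K=g_0b^{n-3}\big(n(n-1)I+O(b)\big),\qquad X=g_0b^{n-3}(nS_0+O(b)).
\end{gathered}\tag{2}$$

In particular, every regular BNE has slope $(n-1)/n$ at zero.

### C.2. Stability Criterion

*Proof of Theorem 3.2 (Part I: stability).* Let $\gamma<1-\Lambda$. At each $b$, the form $(1-\gamma)K-\frac12X$ is positive on nonzero real vectors with $x^{\mathsf T}Sx=0$. By Finsler's lemma there is a real $\nu$ with

$$(1-\gamma)K-\tfrac12X+\tfrac\nu2S\succ0.$$

By (2), $\nu=(n-\eta)/b$ works near zero for a small $\eta>0$. The condition is open in $(b,\nu)$ and convex in $\nu$, so a partition of unity extends this choice to a continuous function $\nu(b)$.

Put $W=\exp\int_b^{\bar b}\nu$. By (1),

$$W\operatorname{Re}h^*\mathcal Lh\ \ge\ \tfrac12(Wh^*Sh)'+\gamma\,Wh^*Kh.$$

For admissible $h$, both $Wh^*\mathcal Lh$ and $Wh^*Kh$ are $O(b^{\eta-1})$, hence integrable. The term $Wh^*Sh$ is $O(b^\eta)$ at zero, and it is nonnegative at $\bar b$ because $h(\bar b)$ is a multiple of $\mathbf 1$. Therefore

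$$\operatorname{Re}\int Wh^*\mathcal Lh\ \ge\ \gamma\|h\|^2.$$

For a mode, $\mathcal Lh=-\lambda Dh$, so taking $\gamma>0$ gives $\operatorname{Re}\lambda<0$. For $D=K$ we obtain $\frac d{dt}\|h\|^2\le-2\gamma\|h\|^2$. ∎

*Proof of Corollary 3.3.* It suffices that $X(b)$ is a scalar multiple of $S(b)$. This is immediate for two bidders and in the symmetric case. For independent values, let $x_l$ be the reverse hazard rate of bidder $l$'s bid. Then $p_i=\sum_{l\ne i}x_l$, and $G_{ijl}=S_{ij}x_l$ for distinct indices. Hence $X=(\sum_lx_l)S$. ∎

*Proof of Theorem 3.2 (Part II: instability).* Here $n\ge3$. By (2) and invertibility, $S(b)$ has one positive and $n-1$ negative eigenvalues. We solve $\mathcal Lh+\lambda Dh=0$ downward from $h(\bar b)=\mathbf 1$, using $D$ as a control.

**Step 1: the target.** In the variable $\log b$, the coefficient matrix of $\mathcal Lh=0$ tends to $I-n(n-1)S_0^{-1}$ as $b\to0$. Its eigenvalues are $1-n$, once, and $1+n(n-1)$, with multiplicity $n-1$. So the equation has an exponential dichotomy, and the solutions that are $O(b^2)$ form a complex hyperplane. This hyperplane persists, and varies continuously, under uniformly small changes of the coefficients (Coppel, 1978). Its solutions are $C^1$ at zero.

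**Step 2: the controls.** Fix $b$, and let $\Pi_j=\mathbf e_j\mathbf e_j^*$. For $\lambda=\mathrm i$, a narrow bump of mass $\tau$ in $D_{jj}$ acts on the solution, in the limit, by $\exp(\mathrm i\tau S^{-1}\Pi_j)$. This matrix lies in the connected group $U(S)$ that preserves $h^*Sh$.

Write $T=S^{-1}$. Deleting row and column $j$ of $S$ leaves a form with a positive direction. In signature $(1,n-1)$ such a restriction is nondegenerate, so $T_{jj}\ne0$. Thus $T\Pi_j$ is diagonalizable, and the action is periodic in $\tau$.

We claim that the matrices $\mathrm iT\Pi_j$ generate the Lie algebra $\{\mathrm iTH:H\text{ Hermitian}\}$ of $U(S)$. In terms of $H$, the bracket is $\{H,H'\}=\mathrm i(HTH'-H'TH)$. Suppose that all Hermitian matrices supported on a nonempty proper index set $\mathcal I$ have been generated. Since $S$ is irreducible, so is $T$, and $t=T_{\mathcal I,j}\neq0$ for some $j\notin\mathcal I$. For $x\in\mathbb C^{\mathcal I}$ put $\Xi(x)=x\mathbf e_j^*+\mathbf e_jx^*$. Then

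$$\{H,\Pi_j\}=\Xi(\mathrm iHt),\qquad \{\Xi(x),\Pi_j\}\in T_{jj}\,\Xi(\mathrm ix)+\mathbb R\,\Pi_j.$$

The vectors $Ht$ span $\mathbb C^{\mathcal I}$ over $\mathbb C$, so every $\Xi(x)$ is generated. The claim follows by induction.

By the Chow–Rashevskii theorem (see Jurdjevic & Sussmann, 1972), every element of $U(S)$ is a finite product of these actions, and the product can be chosen to have surjective differential in the masses. By periodicity, all masses can be taken positive.

**Step 3: steering.** Since $\Lambda>1$, there are $b_+$ and a real $x$ with $x^{\mathsf T}Sx=0$ and $x^{\mathsf T}(K-\frac12X)x<0$ at $b_+$. By (1), the solution of $\mathcal Lh=0$ through $x$ has $h^*Sh<0$ at some $b_-<b_+$. The same holds for all vectors near $x$.

By Witt's theorem, $U(S)$ is transitive on the nonzero vectors of each level set of $h^*Sh$. Vectors near $x$ realize all three signs. So a control at $b_+$ moves the solution arriving from $\bar b$ to a multiple of a vector near $x$. It then reaches $b_-$ with negative flux.

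The hyperplane of Step 1 contains a vector $x'$ of negative flux at $b_-$, because it meets a negative definite subspace of dimension $n-1$. A second control, with masses $\tau^0$, moves the solution to a multiple of $x'$.

**Step 4: perturbation.** Let $\ell$ be a linear form defining the hyperplane at $b_-$. The tangent space at $x'$ to its level set, together with $\mathbb Rx'$, spans $\mathbb C^n$. Since $\ell(x')=0$, the form $\ell$ maps this tangent space onto $\mathbb C$. Hence the map $\tau\mapsto\ell(h(b_-))$ vanishes at $\tau^0$ and has surjective differential there.

Now let $\lambda=\mathrm i+\varepsilon$. Let $D$ be $\varepsilon K$ plus the chosen bumps, made smooth, of width $\varepsilon$, and placed in order just below $b_+$ and just above $b_-$. The corresponding map, defined with the perturbed hyperplane, converges to the previous one uniformly near $\tau^0$. By Brouwer degree, it has a zero for small $\varepsilon>0$. This zero gives a growing mode for the rates $\alpha_i=p_ig_i/D_{ii}$. ∎

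### C.3. Auctions with One Independent Bidder

Call bidder 1 the *outsider* and the other $m=n-1$ bidders *insiders*. The outsider has value $V(e^s)$, where $e^s$ is uniform on $[0,1]$ and independent of the insiders' signals. These signals lie in $[0,Y]^m$ and have density proportional to $\pi$. We take $\pi$ symmetric, smooth, positive, affiliated, and constant near the origin. Put

$$C(y)=\int_{[0,y]^m}\pi,\qquad N(y,\tilde y)=\int_{[0,\tilde y]^{m-1}}\pi(y,u)\,du,\qquad M=\frac{N(y,y)}{N(y,Y)}.$$

Label signal $y$ by $r=\log C(y)\in(-\infty,\bar r]$, and let $w(r)$ be its value. Regard $N$ as a function of two labels $(r,\tilde r)$, and define

$$k=\partial_{\tilde r}\log N\big|_{\tilde r=r},\qquad \theta=\partial_r\partial_{\tilde r}\log N\big|_{\tilde r=r}.$$

Affiliation gives $\partial_r\partial_{\tilde r}\log N\ge0$ everywhere (Milgrom & Weber, 1982). We say *on the far left* to mean for all sufficiently negative $r$. There $k=1-1/m$ and $\theta=0$.

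Suppose that the insiders share a strategy, and that the types $\hat s(b),\hat r(b)$ bid $b$. At their own bids, the outsider and an insider have $\partial_b\log\bar u$ equal to, respectively,

$$\frac{d\hat r}{db}-\frac1{V(e^{\hat s})-b},\qquad\quad \frac{d\hat s}{db}+k(\hat r)\frac{d\hat r}{db}-\frac1{w(\hat r)-b}. \tag{3}$$

We choose the equilibrium first and then recover $w$. Take a polynomial $V$ with $V(0)=0$, $V(1)=1$ and positive derivative on $[0,1]$. Take a smooth function $R(r)>k(r)$ that equals $1$ at $\bar r$ and on the far left. From now on primes denote $d/dr$. Define

$$\begin{gathered}
s=-\int_r^{\bar r}(R-k),\qquad v=V(e^s),\qquad b=\int_{-\infty}^re^{u-r}v(u)\,du,\qquad w=b+\frac{b'}R,\\
q=\frac{v'}{b'},\qquad c_1=\frac q{s'},\qquad c_2=R^2-R-R'+qR.
\end{gathered}$$

Differentiating gives

$$b'=v-b=\int_{-\infty}^re^{u-r}v'(u)\,du>0,\qquad b''=(q-1)b',\qquad w'=\frac{b'c_2}{R^2}. \tag{4}$$

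**Lemma C.1.** *If $c_2>0$, the values have a smooth, positive, affiliated density on $[0,1]^n$. The profile in which outsider $s(r)$ and insiders $r$ bid $b(r)$ is its only regular BNE.*

*Proof.* By (4), $w'>0$, and $w(\bar r)=v(\bar r)=1$. On the far left $e^s$ is proportional to $y$, so $v=w$ and $b$ are polynomials in $y$ with positive slope at zero. This gives the required smoothness and positivity. Increasing relabelings preserve affiliation.

Both expressions in (3) vanish. For a fixed bid, $\partial_b\log\bar u$ has a positive derivative in the bidder's own type. Each positive type therefore has its unique optimum at the prescribed bid, with negative second derivative.

For uniqueness, consider any regular BNE. With $F$ the distribution function of values, its inverse strategies solve $\sum_{j\ne i}F_{ij}\,d\phi_j/db=F_i/(\phi_i-b)$. Wherever the insiders' values agree, the matrix on the left is invertible. Indeed, it acts as a negative scalar on differences between insiders, and its remaining $2\times2$ block has negative determinant. Local uniqueness for differential equations, starting from the maximal bid, shows that the insiders share a strategy and that the maximal bid determines the equilibrium.

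Suppose that two equilibria $(\hat s,\hat r)$ and $(\tilde s,\tilde r)$ differ, and that the first has the smaller maximal bid. At that bid, $\hat r>\tilde r$ and

$$\Delta:=\hat s-\tilde s+\int_{\tilde r}^{\hat r}k>0.$$

By (3), $\Delta$ increases as $b$ decreases, as long as $\hat r>\tilde r$. At a largest bid with $\hat r=\tilde r$ we would have $\hat s>\tilde s$. Then (3) gives $d\hat r/db<d\tilde r/db$, which is impossible there. So $\Delta$ stays bounded away from zero as $b\to0$. But both equilibria have slope $(n-1)/n$ at zero, which forces $\Delta\to0$. ∎

**Reduced dynamics.** Perturb all insiders by the same $h_2$, and put $\sigma=s'h_1/b'$ and $\rho=h_2/b'$. The functions $\hat s,\hat r$ change by $-\sigma,-\rho$. Linearizing (3) shows that a mode $z=(\sigma,\rho)$ solves

$$\rho'+(c_1+\lambda e_1)\sigma=0,\qquad (\sigma+k\rho)'+(c_2+\lambda e_2)\rho=0, \tag{5}$$

where $e_1=b'^2/(s'\alpha_1\bar u_1)$ and $e_2=b'^2/(\alpha_2\bar u_2)$. The **top condition** is $\sigma=s'\rho$ at $\bar r$.

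The equilibrium utilities are $\bar u_1=b'e^{r-\bar r}$ and $\bar u_2=b'e^sM/R$. Differentiating the first-order conditions along the equilibrium gives $-\partial_b^2\log\bar u_1=v'/b'^3$ and $-\partial_b^2\log\bar u_2=(c_2+\theta)/b'^2$. Hence

$$(e_1,e_2)=\begin{cases}\big(b'e^{\bar r-r}/s',\ \ b'Re^{-s}/M\big)&\text{utility gradient},\\[2pt] (c_1,\ \ c_2+\theta)&\text{best response methods}.\end{cases} \tag{6}$$

On the far left, both entries are of order $e^{-(1-1/m)r}$ in the first case and of order one in the second.

The flux $\Phi=\operatorname{Re}(\sigma\bar\rho)+\frac k2|\rho|^2$ of a solution of (5) satisfies

$$-\Phi'=(c_1+e_1\operatorname{Re}\lambda)|\sigma|^2+\big(c_2+\tfrac12k'+e_2\operatorname{Re}\lambda\big)|\rho|^2. \tag{7}$$

Let $z^+$ be the solution with $z^+(\bar r)=(s'(\bar r),1)$. It is entire in $\lambda$ and has $\Phi(\bar r)>0$.

**Lemma C.2.** *In both cases of (6), equation (5) has a nonzero solution $z^-$, holomorphic in $\operatorname{Re}\lambda>0$, with $z^-=O(e^r)$ and $(z^-)'\to0$ as $r\to-\infty$.*

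*Proof.* On the far left, $c_1=mq$, $c_2=q$ and $q\to1+1/m$. Choose $r_*$ in that region with $q\ge1$ on $(-\infty,r_*]$. There $|\Phi|\le\frac12(m|\sigma|^2+|\rho|^2)$, so (7) gives $\Phi'\le-2|\Phi|$.

For large $L$, the solution with $z(-L)=(1,0)$ has $\Phi<0$ on $(-L,r_*]$. Hence $|\rho(r_*)|<4|\sigma(r_*)|$. Normalize it by $\sigma(r_*)=1$. By Montel's theorem, a subsequence converges as $L\to\infty$ to a holomorphic family of solutions with $\Phi\le0$ on $(-\infty,r_*]$.

For this limit, $|\Phi|=O(e^{2r})$. Then (7) gives $\int_{-\infty}^r(1+e_1)|z|^2=O(e^{2r})$. Since $|z'|=O((1+e_1)|z|)$, we obtain $|z|^2=O(e^{2r})$ and $z'=O(e^{r/m})$. ∎

Whenever $z^-$ and $z^+$ are proportional, they define a growing mode of the $n$-bidder flow. Below we call such a $\lambda$ an *eigenvalue*.

### C.4. Construction of the Priors

Fix $\epsilon_0\in(0,1]$, and let $\delta>0$ be small. In this section and the next, constants do not depend on $\delta$.

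**Signals.** Let

$$\pi(y)=\Big(1+\epsilon_0\prod_j\psi(y_j)\Big)\exp\Big(\kappa\sum_{i\ne j}\chi_1(y_i)\chi_2(y_j)\Big).$$

We take $\kappa=0$ for Theorem 4.1 and $e^\kappa=\delta^{-2}$ for Theorem 4.2. The three cutoff functions are smooth and monotone:

- $\psi=1$ near $0$, and $\psi=0$ on $[1,\infty)$;
- $\chi_2=0$ on $[0,4]$, and $\chi_2=1$ on $[5,\infty)$;
- $\chi_1=0$ on $[0,3]$, and $\chi_1=1$ beyond a point specified below.

The logarithms of both factors have nonnegative mixed partial derivatives, so $\pi$ is affiliated.

For $y,\tilde y\in[1,4]$ we have $N(y,\tilde y)=\tilde y^{m-1}$ and $C(y)=y^m+a$, where $a=\epsilon_0(\int\psi)^m\in(0,1]$. Hence, in that range,

$$\theta=0,\qquad k=\Big(1-\frac1m\Big)\Big(1+\frac a{y^m}\Big),\qquad k'=-\frac{ak}{y^m}.$$

Let $I_0=[r_0,r_1]$ be the labels of the signals in $[2,3]$. Put $I_-=[r_0-\delta,r_0]$, $I_+=[r_1,r_1+\delta]$ and $J=I_-\cup I_0\cup I_+$. On $J$ we have $y^m>m$, so $k<1-1/m^2$ and $-\frac12<k'<0$. Let $\chi_1$ reach $1$ at the signal with label $r_1+\delta/2$.

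The function $\pi$ is bounded, and it is constant on $[5,\infty)^m$. So $k\to1-1/m$ as $y\to\infty$, and we can choose $Y\ge10$ with $k(\bar r)<1$.

Put $Z(y)=N(y,Y)$. For $y\ge1$, the function $\pi(y,u)$ is nondecreasing in every coordinate. Thus $Z$ equals a constant $Z_0$ on $[1,3]$ and is at least $Z_0$ beyond it. Also, at least half of the mass of $\pi(3,\cdot)$ has $u_1\ge5$. It follows that

$$e^{\bar r}\ge9Z_0,\qquad Z\ge\tfrac12e^\kappa Z_0\ \text{ on the upper half of }I_+. \tag{8}$$

**The function $R$.** Let $R$ be nonincreasing from $1/\delta$ to $1$ on $I_-$, equal to $1$ on $I_0$, and concave and nonincreasing from $1$ to $1-\delta$ on $I_+$. On $I_+$, concavity gives $-R'\ge(1-R)/\delta$. Hence $R^2-R-R'\ge0$ on $J$, and this quantity exceeds $-k'/2$ at both endpoints of $J$.

Extend $R$ smoothly, with $R>k$, so that $R=1$ at $\bar r$ and on the far left. The integral of $R-k$ above $J$ can be made any positive number. By (8), we can therefore also arrange that

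$$e^{-s(r_1)}Z_0=e^{\bar r}. \tag{9}$$

**The polynomial $V$.** Choose a smooth positive function $q$ that equals $\delta^2$ on $J$ and $1+1/m$ on the far left, and is large enough elsewhere that

$$c_2>\max(0,-k'/2)\quad\text{outside the interior of }J. \tag{10}$$

This is possible because (10) holds for every positive $q$ near the endpoints of $J$ and on the far left. On $J$ we have $c_2\ge qR>0$.

Solve $b''=(q-1)b'$ with $b'>0$ and $b(-\infty)=0$. Define $V$ by $V(e^s)=b+b'$, scaled so that $V(1)=1$. This function is linear near zero and has a positive continuous derivative. Replace it by a polynomial with the same endpoint values whose derivative is uniformly close. By (4), this multiplies $q$ by a factor uniformly close to one. We take the approximation close enough to keep (10) and to keep that factor within $1\pm\delta$. Lemma C.1 now applies.

**Normalization.** Dividing $e_1$ and $e_2$ by the same constant only rescales time. We divide by $\delta^2$ for the best response methods. For the utility gradient, which we consider only when $e^\kappa=\delta^{-2}$, we divide by $b'(r_1)e^{\bar r}$. By (6) and (9), its coefficients on $J$ become

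$$e_1=\frac{b'}{b'(r_1)}\,\frac{e^{-r}}{R-k},\qquad e_2=\frac{b'}{b'(r_1)}\,\frac{R\,e^{s(r_1)-s}}{y^{m-1}}\,\frac{Z(y)}{Z_0},$$

where $b'/b'(r_1)\to e^{r_1-r}$ uniformly. In all cases the following hold as $\delta\to0$.

- **(P1)** On $I_0$, $c_1$ and $c_2$ tend uniformly to zero, and $e_1,e_2$ tend uniformly to smooth positive functions.
- **(P2)** $\int_{I_\pm}(e_1+c_1)=O(\delta)$ and $\int_{I_\pm}(e_2+c_2)=\Omega(1/\delta)$.

The first bound in (P2) holds because $R-k$ is bounded below on $J$. For the second, on $I_-$ we have $\int c_2\ge1/\delta-1$. On $I_+$ it follows from (8) for the utility gradient, and from $\int c_2\ge\delta-\delta^2$ for the best response methods.

### C.5. Growing Modes

We first study the limit of (5) on $I_0$, in which $c_1=c_2=0$. Let $\mathcal D(\lambda)=\rho(r_1)$ for its solution with $z(r_0)=(1,0)$.

**Lemma C.3.** *The entire function $\mathcal D$ is not identically zero, and it has a zero $\lambda_0$ with $\operatorname{Re}\lambda_0>0$.*

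*Proof.* We have $\mathcal D(0)=0$, and the derivative there is $-\int e_1\ne0$. By Gronwall's inequality, $\mathcal D$ has exponential type. It is real on the real axis. If it had no other zero, Hadamard's factorization would give $\mathcal D(\lambda)=d_0\lambda e^{d_1\lambda}$ with real $d_0\neq0$ and $d_1$. This is unbounded on the imaginary axis.

However, the system has the form $Pz'=-\lambda Ez+O(|z|)$, where

$$P=\begin{pmatrix}0&1\\1&k\end{pmatrix},\qquad E=\operatorname{diag}(e_1,e_2).$$

Since $EP^{-1}E$ is symmetric, $(z^*Ez)'=O(|z|^2)$ uniformly for imaginary $\lambda$. So $\mathcal D$ is bounded on that axis, and it has a zero $\lambda_0\ne0$.

For this zero, $\rho\not\equiv0$, and $\Phi$ vanishes at both ends of $I_0$. By (7),

$$\operatorname{Re}\lambda_0\int_{I_0}\big(e_1|\sigma|^2+e_2|\rho|^2\big)=-\frac12\int_{I_0}k'|\rho|^2>0.\qquad∎$$

Fix a closed disc $\mathcal U$ around $\lambda_0$ inside the open right half-plane.

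**Lemma C.4.** *Uniformly for $\lambda\in\mathcal U$, the solution $z^+$ at $r_1$ and the solution $z^-$ at $r_0$ satisfy $|\rho|=O(\delta)|\sigma|$.*

*Proof.* For $z^+$, put $\mathcal E=\int_{I_+}\big((e_1+c_1)|\sigma|^2+(e_2+c_2)|\rho|^2\big)$. By (P2), $\min_{I_+}|\rho|^2=O(\delta\mathcal E)$. By (5), (P2) and Cauchy–Schwarz, $\int_{I_+}|\rho'|=O(\sqrt{\delta\mathcal E})$. Hence $\max_{I_+}|\rho|^2=O(\delta\mathcal E)$.

Integrate (7) from $r_1$ to $\bar r$, using (10) and $\Phi(\bar r)>0$. This gives

$$\Phi(r_1)\ \ge\ \min(1,\operatorname{Re}\lambda)\,\mathcal E-\int_{I_+}|\rho|^2.$$

So $\mathcal E=O(\Phi(r_1))$ for small $\delta$. At $r_1$ we conclude that $|\rho|^2=O(\delta)(|\sigma||\rho|+|\rho|^2)$, which is the claim.

For $z^-$, integrate from $-\infty$ to $r_0$. The flux vanishes at $-\infty$, so the same argument applies with $I_-$ and $-\Phi(r_0)$. ∎

*Proof of Theorem 4.1 and Theorem 4.2 (Part I: growing modes).* By Lemma C.4, the ratios $\eta_+=(\rho^+/\sigma^+)(r_1)$ and $\eta_-=(\rho^-/\sigma^-)(r_0)$ are holomorphic and $O(\delta)$ on $\mathcal U$. Solve (5) on $I_0$ with $z(r_0)=(1,\eta_-)$, and put

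$$\mathcal D_\delta(\lambda)=\rho(r_1)-\eta_+\sigma(r_1).$$

Its zeros are eigenvalues. By (P1), $\mathcal D_\delta\to\mathcal D$ uniformly on $\mathcal U$. By Hurwitz's theorem, $\mathcal D_\delta$ has a zero in $\mathcal U$ for all small $\delta$. When $e^\kappa=\delta^{-2}$, this applies to both cases of (6), which proves Theorem 4.2(1).

When $\kappa=0$, it applies to the best response methods. In the original time scale the eigenvalue is multiplied by $\delta^{-2}$, so its real part tends to infinity. Also $1\le\pi\le1+\epsilon_0$, so the ratio of the density to the product of its marginals lies between $(1+\epsilon_0)^{-m}$ and $(1+\epsilon_0)^m$. Taking $\epsilon_0$ small, and then $\delta$ small, proves Theorem 4.1. ∎

### C.6. Nonlinear Instability

*Proof of Theorem 4.2 (Part II: an escaping trajectory).* Fix the auction, and use the utility gradient coefficients (6) without normalization. Constants may now depend on the auction.

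**Step 1: the exact equations.** Let insider $r$ bid $B(r,t)$, and let $\Sigma(r,t)$ be the outsider type that makes the same bid. The outsider's bid then moves at speed $B_t-B'\Sigma_t/\Sigma'$. Put

$$\Gamma_1=\frac{V(e^\Sigma)-B}{B'}-1,\qquad \Gamma_2=e^{\Sigma-s}\left[\frac{(w-B)(\Sigma'+k)}{B'}-1\right].$$

The utility gradient flow is

$$B_t-B'\Sigma_t/\Sigma'=e^{r-\bar r}\Gamma_1,\qquad B_t=Me^s\Gamma_2.$$

Substitute $B=b+b'\rho$ and $\Sigma=s+s'\rho-\sigma$, and let $\Theta=b'\Sigma'/(s'B')$. The flow becomes

$$e_1\sigma_t=\Theta\Gamma_1+\frac{e_1}{e_2}s'(1-\Theta)R\,\Gamma_2,\qquad e_2\rho_t=R\,\Gamma_2. \tag{11}$$

A common maximal bid means $\Sigma(\bar r)=0$, which is exactly the top condition.

The functions $q$, $R^{\pm1}$, $(s')^{\pm1}$, $s''$, $e_1/e_2$ and $e^s/b'$ are bounded, and $V$ is a polynomial. So the right sides of (11) are analytic and bounded in $(z,z')$ on a complex neighborhood of zero that does not depend on $r$. Thus (11) reads

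$$Ez_t+Lz=\mathcal N(r,z,z'),\qquad Lz=\big(\rho'+c_1\sigma,\ (\sigma+k\rho)'+c_2\rho\big),$$

where $\mathcal N$ contains only terms of degree at least two.

By (7), the real parts of the eigenvalues are at most $\sup|k'|/(2e_2)<\infty$. Choose an eigenvalue $\lambda$ whose real part exceeds half of their supremum. Then no number $\mu=j\lambda+l\bar\lambda$, with integers $j,l\ge0$ and $j+l\ge2$, is an eigenvalue.

**Step 2: a uniform linear estimate.** We claim that for each such $\mu$ and each bounded continuous $\mathcal F$, the equation $(\mu E+L)z=\mathcal F$ has a solution that satisfies the top condition and

$$\|z\|_{C^1}:=\|z\|_\infty+\|z'\|_\infty\le C_1\|\mathcal F\|_\infty, \tag{12}$$

with $C_1$ independent of $\mu$.

Put $\omega=|\mu|e_1$ and $U=\omega z$, and change variable by $d\xi=\omega\,dr$. Since $\omega'/\omega$ is bounded, the equation becomes

$$PU_\xi+\frac{\mu E}\omega U+O(1/\omega)\,U=\mathcal F.$$

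The matrix $\mu E/\omega$ is bounded. Its real part is uniformly positive definite, because $\operatorname{Re}\mu/|\mu|\ge\operatorname{Re}\lambda/|\lambda|$ and $e_1,e_2$ are comparable. So wherever $\omega$ exceeds a fixed constant, there are uniform constants $c_3,C_2>0$ with

$$\partial_\xi\Phi(U)\le-c_3|U|^2+C_2|\mathcal F|^2.$$

Consider a compact interval in that region, of $\xi$-length at least one. Impose $\rho=0$ at its left end. At its right end impose the top condition if that end is $\bar r$, and $\rho=0$ otherwise. Then $\Phi(U)$ is zero at the left end and nonnegative at the right end. Multiply the inequality by $e^{-\eta|\xi-\xi_0|}$, for a small fixed $\eta>0$, and integrate by parts. This gives

$$\int e^{-\eta|\xi-\xi_0|}|U|^2\,d\xi=O(\|\mathcal F\|_\infty^2).$$

Since $|U_\xi|=O(|U|+|\mathcal F|)$, it follows that $|U(\xi_0)|=O(\|\mathcal F\|_\infty)$ for every $\xi_0$. The equation then bounds $z'$ as well. This estimate gives uniqueness for the two-point boundary problem, and hence existence. Let the left end tend to $-\infty$ and apply the Arzelà–Ascoli theorem.

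As $e_1$ is bounded below, this proves (12) for all but finitely many $\mu$. For each remaining $\mu$, the function $\omega$ is still large on the far left. Solve there, extend the solution to $\bar r$, and add a multiple of $z^-(\cdot,\mu)$ to meet the top condition. This is possible because $\mu$ is not an eigenvalue, and it proves the claim.

**Step 3: a convergent series.** We seek

$$z(r,t)=\sum_{j+l\ge1}z_{jl}(r)\,e^{(j\lambda+l\bar\lambda)t},\qquad z_{10}=z^-(\cdot,\lambda),\quad z_{01}=\overline{z_{10}}.$$

Each further coefficient must solve $((j\lambda+l\bar\lambda)E+L)z_{jl}=\mathcal F_{jl}$, where $\mathcal F_{jl}$ is determined by $\mathcal N$ and the coefficients of lower degree. Choose it by Step 2, with $z_{lj}=\overline{z_{jl}}$. For $j=l$, take the real part of a solution.

By Cauchy's estimates and (12), the power series $\sum\|z_{jl}\|_{C^1}x^{j+l}$ is majorized term by term by the solution $\mathcal A(x)$, with $\mathcal A(0)=0$, of

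$$\mathcal A=2\|z_{10}\|_{C^1}\,x+\frac{C_3\mathcal A^2}{1-C_3\mathcal A}$$

for some constant $C_3$. This solution is analytic near zero by the implicit function theorem.

Hence the series and its time derivative converge in $C^1$ for all sufficiently negative $t$. The sum is real, solves (11), satisfies the top condition, and tends to zero in $C^1$ as $t\to-\infty$. It is not identically zero, because

$$\sigma(r_*,t)=2\operatorname{Re}e^{\lambda t}+O(e^{2t\operatorname{Re}\lambda}).$$

As $t\to-\infty$, the ratios $B'/b'$ and $\Sigma'/s'$ tend uniformly to one, and $B-b$ and $\Sigma-s$ tend uniformly to zero. So for sufficiently negative $t$, the functions $B$ and $\Sigma$ define strictly increasing strategies, whose bids and slopes converge uniformly to those of $\beta^*$. Shifting time completes the proof. ∎
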